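# The Minimax Complexity of Preference-Based Policy Selection Is Quadratic in the Dimension of the Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy pairwise comparisons are needed to select an $\varepsilon$-optimal policy when $d$ objectives have a smooth Pareto front of dimension $m$ and the optimum depends stably on the preference weights. Cherukuri and Lala stated the answer as $\Theta(\varepsilon^{-m})$. We show that their lower bound fails for every $m\ge2$, and that the worst-case complexity is

$$\Theta\!\left(\frac{m^2}{\alpha^2\,\varepsilon(\varepsilon+r^2)}+\frac{\min\{m,\;d-m-1\}^2}{\alpha^2\,\varepsilon^2}\right).$$

Here $\alpha$ is the oracle's sharpness and $r\ge0$ measures how far the front extends around its optima. There are no logarithmic factors, and the constants depend only on the curvature and stability bounds. In particular, $O(m^2/(\alpha\varepsilon)^2)$ comparisons suffice for any number of objectives, even if the utility is not concave along the front. For $r>0$, the worst-case rate changes from $1/\varepsilon$ to $1/\varepsilon^2$ as soon as the codimension exceeds one, although every fixed nontrivial instance has rate $1/\varepsilon$.

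## 1 Introduction

A user who cannot state a trade-off between objectives can often still say which of two policies is better. In multi-objective reinforcement learning (MO-RL), the objectives may be numerous while the non-dominated policies have few degrees of freedom. One would like the number of questions to depend on the second quantity only.

Cherukuri and Lala [5] formalized this problem for linear utilities and logistic comparisons. Their Theorems 4.4 and 4.5 state that about $\varepsilon^{-m}$ comparisons are necessary and sufficient. Linear bandit methods instead give $d^2/\varepsilon^2$ [2, 13]. The first bound is exponential in the intrinsic dimension, and the second ignores it. We remove both drawbacks and prove a matching lower bound.

**Positioning within Literature.** The earlier guarantees known to us depend on the ambient dimension, grow exponentially with the intrinsic dimension, or require a property such as concavity of the utility in the search variable. Our algorithm uses convexity of the set of *weights*. A segment between two weights traces a path of optimal policies, and local measurements at a few scales bound the length of all such paths at once.

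**Contributions**

1. We give an algorithm using $O(m(m+\ln(1/\delta))/(\alpha\varepsilon)^2)$ comparisons, independently of $d$ (Theorem 4.5).
2. We prove matching bounds in $m,d,r,\alpha,\varepsilon$, which exhibit a transition at codimension two (Theorems 4.4 and 4.6).
3. We show that each fixed nontrivial instance has complexity $\Theta(1/\varepsilon)$, which refutes the lower bound of [5] (Proposition 4.7).
4. We show that a quantitative stability assumption is needed, and that exponential dependence on its constant is unavoidable (Proposition 4.8).

## 2 Related Work

### 2.1 Preference-based Learning and MO-RL

The closest work is [5], whose model we use. Shao et al. [18] also elicit linear preferences in multi-objective MDPs, under a different feedback model. For linear utilities with logistic comparisons, Ben Yahmed et al. [2] obtain cumulative regret with leading term $\tilde O(d\sqrt T)$. Liu et al. [11] determine the minimax simple regret of logistic bandits up to logarithms. Both results correspond to about $d^2/\varepsilon^2$ queries.

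### 2.2 Minimax Rates for Linear Bandits

Maiti et al. [13] characterize non-adaptive $\varepsilon$-best arm identification by a Gaussian width. For action sets spanning $\mathbb R^d$, their complexity is at least of order $d/\varepsilon^2$ and at most of order $d^2/\varepsilon^2$.

That a Lipschitz maximizer makes regret quadratic in the estimation error goes back to Rusmevichientong and Tsitsiklis [16]. Jedra and Proutiere [8] treat identification on the sphere, and Zhang et al. [20] treat ellipsoids. The mechanism behind our $1/\varepsilon$ term is therefore known. What is new is the treatment of higher codimension, where some directions of the weight can hardly be observed.

### 2.3 Zeroth-order Optimization

Hierarchical partitioning attains $\varepsilon^{-2}$ near a quadratic maximum, up to logarithms, with a constant exponential in the dimension [3]. See [19] for partitioning with comparisons and [15] for comparison-based optimization on manifolds. For smooth strongly concave objectives on $\mathbb R^m$, the rate with noisy values is $m^2/\varepsilon^2$ [1, 17]. Our lower bound adapts the local perturbations used in this literature [7, 17]. The additional work is to realize them on the full Pareto front of a convex value set, in a prescribed codimension.

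### 2.4 Borrowed Tools

We use inverse binomial sampling [6], the Kiefer–Wolfowitz optimality condition [10], a sub-Gaussian mean estimator [12], and Kashin's subspaces [9]. Pairing a regularized design with robust mean estimation follows Camilleri et al. [4].

## 3 Problem Setup

**Notation.** Norms without a subscript are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences.

### Policies and Value Functions

We identify a policy with its value vector. The achievable vectors form a compact set $\mathcal V\subset\mathbb R^d$ with Pareto front $\mathcal P$. Like the worked example of [5], we go beyond finite MDPs: their value sets are polytopes, on which a unique continuous maximizer is constant. Every compact $\mathcal V$ arises from the deterministic policies of a one-state MDP with a compact action set.

The unknown weight $w^*$ lies in a compact convex set $\mathcal W$. By rescaling weights and values in opposite directions, we assume $\operatorname{diam}\mathcal W\le1$.

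### Preference Oracle

A query $(v,v')\in\mathcal V^2$ independently returns $1$ with probability $(1+e^{-2\alpha\langle w^*,v-v'\rangle})^{-1}$, and $0$ otherwise. An *instance* is a triple $(\mathcal V,\mathcal W,\alpha)$. The learner knows the instance but not $w^*$.

### Regret and Sample Complexity

Write
$$h(w)=\max_{v\in\mathcal V}\langle w,v\rangle,\qquad \operatorname{reg}_w(v)=h(w)-\langle w,v\rangle .$$
As in [5], $T(\varepsilon)$ is the smallest query budget with which some algorithm achieves $\mathbb E\operatorname{reg}_{w^*}(\hat v)\le\varepsilon$ for all $w^*\in\mathcal W$.

## 4 Minimax Regret Framework

**Assumption 4.1 (Smooth front).** *$\mathcal P$ is a compact $C^2$ manifold of dimension $m$, where $1\le m\le d-1$, possibly with boundary or corners. Its second fundamental form has norm at most $\kappa>0$.*

**Assumption 4.2 (Bounded region).** *$|\langle w,v-v'\rangle|\le1/\alpha$ for all $w\in\mathcal W$ and $v,v'\in\mathcal P$.*

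**Assumption 4.3 (Stable optimum).** *Each $w\in\mathcal W$ has a unique maximizer $v^\star(w)$, it lies on $\mathcal P$, and for all $w,w'\in\mathcal W$,*
$$\|v^\star(w)-v^\star(w')\|^2\le L\,M(w,w'),\qquad M(w,w'):=\langle w-w',\,v^\star(w)-v^\star(w')\rangle. \tag{1}$$

We call $M$ the *mutual regret*, since it equals $\operatorname{reg}_w(v^\star(w'))+\operatorname{reg}_{w'}(v^\star(w))$. Condition (1) makes $v^\star$ $L$-Lipschitz. It follows from either of two forms of the regularity assumed in [5].

- *The margin is quadratic:* $\operatorname{reg}_w(v)\ge\|v-v^\star(w)\|^2/(2L)$ on $\mathcal P$. This is the case that [5] calls typical. Adding two such inequalities gives (1).
- *The map $v^\star$ is $L$-Lipschitz and $\mathcal W$ has nonempty interior.* This is the Baillon–Haddad theorem for $\nabla h=v^\star$ on an open convex set [14]. After mollification, the average Hessian $\bar H$ on a segment satisfies $0\preceq\bar H\preceq LI$. Hence $\bar H^2\preceq L\bar H$, which gives (1) in the limit.

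In [5], the bounded region is required only of queried pairs. For convex $\mathcal V$, our upper bounds extend to any utility spread $B>1/\alpha$ with $1/B$ in place of $\alpha$: compare $v'+(v-v')/(\alpha B)$ with $v'$.

### Geometric Parameters

An instance has **clearance** $r>0$ if no optimum $v\in v^\star(\mathcal W)$ lies on the boundary of $\mathcal P$, and every unit tangent vector $\tau$ at such a $v$ satisfies $\max_{y\in\mathcal P}\langle\tau,y-v\rangle\ge r$. Clearance $0$ imposes no condition. Define
$$q=\min\{m,\,d-m-1\},\qquad \chi=\max\{2,\kappa L\},\qquad \Gamma=\frac{m^2}{\alpha^2\varepsilon(\varepsilon+r^2)}+\frac{q^2}{\alpha^2\varepsilon^2}.$$

### Minimax Regret and Sample Complexity

**Main Theorem.** *Fix $\kappa\ge2$ and $L\ge5$. Let $1\le m<d$, $r\ge0$, $0<\varepsilon\le c/m$ and $\alpha^2\varepsilon(\varepsilon+r^2)\le c$. Over instances with these parameters that satisfy Assumptions 4.1–4.3 and have clearance $r$,*
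$$c\,\Gamma\;\le\;\sup T(\varepsilon)\;\le\;(\chi^{C\chi}+CL)\,\Gamma .$$

*Proof.* The lower bound is Theorem 4.4. For the upper bound, use Theorem 4.5 with $\delta=1/2$ if $q=m$ or $r^2\le\varepsilon$, and Theorem 4.6 otherwise. □

### Lower Bound: Two Sources of Hardness

**Theorem 4.4 (Lower bound).** *For all $m,d,r,\alpha,\varepsilon$ as in the Main Theorem, some instance with convex $\mathcal V$, $\kappa=2$, $L=5$ and clearance $r$ has $T(\varepsilon)\ge c\,\Gamma$.*

*Proof Sketch.* Tilting the weight tangentially by $\sqrt\varepsilon$ changes comparisons by at most about $\sqrt\varepsilon(r+\sqrt\varepsilon)$. Extra normal directions allow a second construction, a small ripple that displaces the optimum equally far but changes comparisons by only $\varepsilon$. Assouad's lemma gives the two terms. The full proof is in Section 5 and Appendix A.1.

### Upper Bound: Cut and Move

Let $B(v,\rho)$ be the closure of the set of points reachable from $v$ by a path in $\mathcal P$ of length at most $\rho$. Put
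$$\|z\|_{v,\rho}=\max_{y\in B(v,\rho)}|\langle z,y-v\rangle| .$$
Lemma A.2 provides a routine $\mathrm{Fit}(v,\rho,p)$ whose output satisfies $\|\hat w-w^*\|_{v,\rho}\le\kappa\rho^2$ with probability at least $1-p$.

**Algorithm 1 (Cut and Move).** Set $J=\lfloor12\chi\ln(32\chi)\rfloor+1$, $I=\lceil\log_2(4/(\alpha\varepsilon))\rceil$ and $U=\mathcal W$. For each phase $i=0,\dots,I-1$:

1. **Initialize.** Let $v=v^\star(w)$ for any $w\in U$, and set
$$\Delta_i=\frac{2^{1-i}}\alpha,\qquad \rho_j=2^{-j}\sqrt{\frac{\Delta_i}{8\kappa}},\qquad p_i=\frac{\delta\,4^{i-I}}{9\cdot4^J(J+1)}.$$
2. **Cut.** For $j=0,\dots,J$, compute $\hat w_j=\mathrm{Fit}(v,\rho_j,p_i)$ and delete from $U$ every $w$ with $\|w-\hat w_j\|_{v,\rho_j}>\kappa\rho_j^2$. If $U$ becomes empty, return $v$.
3. **Move.** If some $y\in\mathcal P$ has $\langle w,y-v\rangle\ge\kappa\rho_J^2$ for all $w\in U$, choose $\bar w\in\arg\min_{w\in U}\operatorname{reg}_w(y)$, set $v=v^\star(\bar w)$, and go to step 2. Otherwise end the phase.

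After the last phase, return $v^\star(w)$ for any $w\in U$.

**Theorem 4.5 (No dependence on $d$).** *Under Assumptions 4.1–4.3, for $0<\varepsilon\le1/\alpha$ and $0<\delta\le1/2$, Algorithm 1 makes at most*
$$\chi^{C\chi}\;\frac{m\,(m+\ln(1/\delta))}{\alpha^2\varepsilon^2}$$
*queries. Its regret is at most $\varepsilon$ with probability at least $1-\delta$, and also in expectation.*

*Proof Sketch.* A move benefits every surviving weight, so a phase has boundedly many moves. When no move exists, every surviving optimum must lie in $B(v,\rho_0)$. The surviving weights nearly agree there, so the bound on their mutual regret halves. Appendix A.2 gives the full proof.

**Theorem 4.6 (Small codimension).** *Under Assumptions 4.1–4.3 with clearance $r>0$,*
$$T(\varepsilon)\le C\left(1+\frac{Lm^2}{\alpha^2r^2\varepsilon}+\frac{(d-m-1)^2}{\alpha^2\varepsilon^2}\right).$$

*Proof Sketch.* One design estimates about $m$ directions accurately in Euclidean norm, and their errors cost only quadratically. The same design treats the other directions as a linear bandit of dimension $d-m$. On a hypersurface, that error also costs only quadratically. Appendix A.3 gives the full proof.

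### Fixed Instances and the Role of Stability

**Proposition 4.7.** *Fix an instance satisfying Assumptions 4.1–4.3 with $v^\star$ nonconstant. Then $T(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$, with constants depending on the instance.*

**Proposition 4.8.** *There are universal constants $\kappa_0,L_0,\alpha_0$ such that, for all large $m$, there are instances of the following two kinds. Both satisfy Assumptions 4.1–4.2 with $\kappa_0$ and $\alpha_0$.*

*(a) For any given $L\ge L_0$, Assumption 4.3 holds and $T(c/L)\ge c\,e^{c\min\{m,L\}}$.*

*(b) The maximizer is unique and $L_0$-Lipschitz, and $T(c)\ge c\,e^{cm}$.*

Appendices A.4 and A.5 prove these propositions. By (a), no bound free of $d$ can be polynomial in $m$, $L$ and $1/\varepsilon$ together. By (b), Lipschitz continuity on a lower-dimensional $\mathcal W$ cannot replace (1).

| Approach | Setting | Queries, at fixed $\alpha$ and confidence |
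|---|---|---|
| Adaptive grid [5] | Smooth front | $\tilde O(\Delta_{\min}^{-2}m\,\varepsilon^{-m})$, with $\Delta_{\min}$ a separation gap |
| Linear methods [2, 13] | Any front | $\tilde O(d^2/\varepsilon^2)$ |
| Partitioning [3] | Quadratic maximum | $\tilde O(e^{O(m)}/\varepsilon^2)$ |
| **Theorem 4.5** | Assumptions 4.1–4.3 | $O(m^2/\varepsilon^2)$ |
| **Main Theorem** | Also constant clearance | $\Theta(m^2/\varepsilon+q^2/\varepsilon^2)$ |

Table 1: Geometric constants are suppressed. The results of [3, 13] are stated there for noisy values.

## 5 Theoretical Illustration: A Hyperboloid with a Ripple

### Example Setup

Let $n=m+q+1$ and $e=(1,\dots,1)/\sqrt n\in\mathbb R^n$. If $d>n$, the remaining objectives are identically zero.

Kashin's theorem [9] gives a universal $C_K\ge1$ and a subspace of $\mathbb R^n$ of dimension $\lceil n/2\rceil$ on which
$$\|z\|\le C_K\|z\|_1/\sqrt n. \tag{2}$$
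Since $\lceil n/2\rceil\ge q+1$, it contains a $q$-dimensional subspace $N$ orthogonal to $e$. Let $H$ be the orthogonal complement of $N\oplus\mathbb Re$. Choose orthonormal bases $a_1,\dots,a_m$ of $H$ and $b_1,\dots,b_q$ of $N$. Let $Q$ map $a_i$ to $b_i$ for $i\le q$, and the other $a_i$ to zero.

Fix a smooth cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $0<s\le1/(3\sqrt m)$, put $R=2r+s$ and $X=\{x\in H:\|x\|\le R\}$. Define
$$g(x)=s\sqrt{s^2+\|x\|^2},\qquad F(x)=\eta s\,\zeta(\|x\|/s)\,Qx,\qquad \Phi(x)=x-g(x)e+F(x),$$
and let $\mathcal V=\operatorname{conv}\Phi(X)$. By scaling, a small universal $\eta\le1/5$ ensures
$$\|F\|\le\eta s^2,\qquad\|DF\|\le\frac{s}{20C_K},\qquad\|D^2F\|\le\frac1{20C_K}. \tag{3}$$
Also $\|\nabla g\|<s$ and $0\prec\nabla^2g\preceq I$, with $\nabla^2g\succeq I/3$ on $\|x\|\le s$. We use two weight sets, the second only when $q\ge1$:
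$$\mathcal W_1=\Big\{e+\tfrac{s}{10\sqrt m}\textstyle\sum_i\omega_ia_i:\omega\in[-1,1]^m\Big\},\qquad \mathcal W_2=\Big\{e+\tfrac1{2\sqrt q}\textstyle\sum_i\omega_ib_i:\omega\in[-1,1]^q\Big\}.$$

### Conclusion

Appendix A.1 shows that $\mathcal P=\Phi(X)$ and that our assumptions hold when $4\alpha sR\le1$. The assumptions of [5] hold too, since uniqueness and compactness give a positive margin at every scale.

With $s$ fixed, Proposition 4.7 gives $T(\varepsilon)=\Theta(1/\varepsilon)$. Thus Theorem 4.4 of [5], with its constant independent of $\varepsilon$, is false for $m\ge2$. The last display of its proof equates a quantity of order $\varepsilon^{-2}\ln(1/\varepsilon)$ with one of order $\varepsilon^{-m}$.

With $s\asymp\sqrt\varepsilon$, the same example attains the worst-case rate $\Gamma$.

## 6 Discussion

The thesis of [5], that intrinsic dimension governs preference-based policy selection, holds at a quadratic cost in $m$. The number of objectives matters only through $q$ and has no further effect once $d\ge2m+1$. The gap between fixed and worst-case fronts comes from ripples, which are eventually resolved on any one front but can occur at any scale.

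# Technical Appendix

## A Proofs

The function $\ln(1+e^t)$ has second derivative at most $1/4$. Hence the answers to a query $(v,v')$ under two weights $w,w'$ satisfy
$$\mathrm{KL}\le\tfrac12\alpha^2\langle w-w',v-v'\rangle^2. \tag{4}$$

### A.1 Proof of Theorem 4.4

We use the construction of Section 5.

**The front is $\Phi(X)$.** For $x\in X$, the weight $e+\nabla g(x)$ has positive entries because $s\le n^{-1/2}$. By convexity of $g$, it is maximized at $\Phi(x)$. Thus $\Phi(X)\subset\mathcal P$.

Conversely, by separation, each Pareto point of the convex set $\mathcal V$ maximizes some nonzero $w\ge0$. It suffices to show that such a $w$ has a unique maximizer on $\Phi(X)$, since that point is then its only maximizer on $\mathcal V$.

Write $w=a+be+z$ with $a\in H$, $z\in N$ and $b=\|w\|_1/\sqrt n>0$. Applying (2) to $z=w-be-a$ gives $\|z\|\le C_K(2b+\|a\|)$. The utility is
$$u(x)=\langle a,x\rangle-b\,g(x)+\langle z,F(x)\rangle .$$

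- If $\|a\|\le b$, the Hessian of the last term has norm at most $3b/20<b/3$ and vanishes for $\|x\|\ge s$. So $u$ is strictly concave.
- If $\|a\|>b$, the derivative of $u$ along $a/\|a\|$ is everywhere at least $\|a\|(1-s-3s/20)>0$. Every maximizer therefore has norm $R$. On that sphere $F=0$ and $g$ is constant, so the maximizer is $Ra/\|a\|$.

**The assumptions hold.** The front is a graph over $X$ with $\|D^2\Phi\|\le2$, so we may take $\kappa=2$. By (3), the map $x\mapsto\Phi(x)-x\in H^\perp$ is $\frac12$-Lipschitz.

For $w\in\mathcal W_1\cup\mathcal W_2$, the utility $u$ is concave on $X$, and its Hessian is at most $-I/4$ on $\|x\|\le s$. On $\|x\|\le s/2$ it equals $\langle\vartheta,x\rangle-g(x)$, where $\vartheta=a$ for $\mathcal W_1$ and $\vartheta=\eta sQ^\top z$ for $\mathcal W_2$. In both cases $\|\vartheta\|\le s/10$, so the unique maximizer is
$$x_w=\vartheta\big/\sqrt{1-\|\vartheta\|^2/s^2},\qquad\|x_w\|\le s/9 .$$
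Strong concavity gives
$$M(w,w')\ge\tfrac14\|x_w-x_{w'}\|^2\ge\tfrac15\|\Phi(x_w)-\Phi(x_{w'})\|^2,$$
so $L=5$ works. Since $\|\nabla u\|\le2s$, Assumption 4.2 holds if $4\alpha sR\le1$.

A unit tangent vector at $\Phi(x_w)$ has the form $\tau=D\Phi(x_w)\xi$ with $\|\xi\|\ge2/\sqrt5$. The point $y=\Phi(x_w+2r\xi/\|\xi\|)$ satisfies
$$\langle\tau,y-\Phi(x_w)\rangle\ge2r\|\xi\|(1-\tfrac14)\ge r,$$
which proves clearance $r$.

**Testing.** Let $k=m$ for $\mathcal W_1$ and $k=q$ for $\mathcal W_2$. Draw $\omega$ uniformly from $\{\pm1\}^k$. Then $\vartheta=\gamma\sum_{i\le k}\omega_ia_i$ for a scalar $\gamma$ with $\eta^2s^2/4\le k\gamma^2\le s^2/100$.

Replacing an output mixture by a random component preserves expected regret, so assume the output is $\Phi(\hat x)$. Its regret is at least
$$\frac{\gamma^2}8\,\#\{i\le k:\omega_i\langle\hat x,a_i\rangle\le0\}.$$
For $\|\hat x\|\le s$ this follows from strong concavity. For $\|\hat x\|>s$, concavity gives regret at least $\frac18(8s/9)^2\ge k\gamma^2/8$.

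Let $\mathbb P_\omega$ be the law of the transcript, and let $\omega^i$ be $\omega$ with coordinate $i$ flipped. The difference of any two points of $\mathcal V$ has $H$-component of norm at most $2R$ and $N$-component of norm at most $2\eta s^2$. By (4) and the chain rule,
$$\frac1k\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le
\begin{cases}\frac2{25}\,T\alpha^2s^2R^2/m^2&\text{for }\mathcal W_1,\\[2pt] 2\eta^2\,T\alpha^2s^4/q^2&\text{for }\mathcal W_2.\end{cases}$$

Suppose $T\le m^2/(\alpha sR)^2$, respectively $T\le q^2/(\alpha s^2)^2$. By Pinsker's and Jensen's inequalities, the average total variation between neighbors is at most $1/2$. Assouad's lemma then gives at least $k/4$ wrong signs in expectation, and hence regret at least $\eta^2s^2/128$.

Take $s^2=129\varepsilon/\eta^2$, so that this regret exceeds $\varepsilon$. The hypotheses ensure $s\le1/(3\sqrt m)$ and $4\alpha sR\le1$. The larger of the two thresholds on $T$ is at least $c\,\Gamma$. □

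### A.2 Proof of Theorem 4.5

**Lemma A.1 (Linear measurements).** *For any $x\in\mathcal P-\mathcal P$, queries can produce a variable $Z$ with $\mathbb EZ=\langle w^*,x\rangle$ and $\mathbb EZ^2\le\sigma^2:=C/\alpha^2$. Any $n$ such measurements use at most $Cn$ queries, except with probability $e^{-n}$.*

*Proof.* Let $\pi$ be the probability of answer $1$. By Assumption 4.2, both $\pi$ and $1-\pi$ are at least $1/(1+e^2)$. Let $N_1$ count the zeros before the first one. In a fresh run, let $N_0$ count the ones before the first zero. Then
$$\mathbb E\sum_{k=1}^{N_1}\frac1k=\sum_{k\ge1}\frac{(1-\pi)^k}{k}=-\ln\pi,$$
and likewise for $N_0$ with $1-\pi$. So $Z=\frac1{2\alpha}\big(\sum_{k\le N_0}\frac1k-\sum_{k\le N_1}\frac1k\big)$ has the required mean. The other claims follow from the geometric tails of $N_0,N_1$ and a Chernoff bound. □

For a distribution $\nu$ on vectors, write $A(\nu)=\mathbb E_\nu xx^\top$. By Carathéodory's theorem, all designs below can have finite support. Let $P_v$ be the orthogonal projection onto the tangent space at $v$.

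We use the following theorem of [12]. From $n\ge C\ln(1/p)$ independent copies of a vector with covariance $\Sigma$, where $p\le1/2$, its mean can be estimated to within $C\sqrt{(\operatorname{tr}\Sigma+\|\Sigma\|\ln(1/p))/n}$ with probability at least $1-p$.

**Lemma A.2 (Local fit).** *Suppose $\alpha\kappa\rho^2\le1$ and $p\le1/2$. With at most $Cm(m+\ln(1/p))/(\alpha\kappa\rho^2)^2$ queries, one can find $\hat w$ such that $\|\hat w-w^*\|_{v,\rho}\le\kappa\rho^2$ with probability at least $1-p$.*

*Proof.* Along a unit-speed path $\gamma$ in $\mathcal P$ starting at $v$, Assumption 4.1 gives $\|P_{\gamma(t)}-P_v\|\le\kappa t$. Hence $\|(I-P_v)\dot\gamma(t)\|\le\kappa t$. Integrating, every $x\in Y:=B(v,\rho)-v$ satisfies $\|(I-P_v)x\|\le\kappa\rho^2/2$.

Set $\lambda=\kappa^2\rho^4/(4m)$. Let $\nu$ maximize $\ln\det(A(\nu)+\lambda I)$ over distributions on $Y$, and write $A=A(\nu)$ and $A_\lambda=A+\lambda I$. The $d-m$ smallest eigenvalues of $A$ sum to at most $\operatorname{tr}((I-P_v)A)\le m\lambda$. Together with first-order optimality, this gives
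$$\max_{x\in Y}x^\top A_\lambda^{-1}x\le\operatorname{tr}(A_\lambda^{-1}A)\le2m .$$

Draw $x\sim\nu$ and measure it. The vector $A_\lambda^{-1/2}xZ$ has mean $\mu=A_\lambda^{-1/2}Aw^*$. Its covariance has trace at most $2m\sigma^2$ and norm at most $\sigma^2$. So $n=\lceil Cm(m+\ln(1/p))/(\alpha\kappa\rho^2)^2\rceil$ copies yield $\hat\mu$ with
$$\|\hat\mu-\mu\|\le\frac{\kappa\rho^2}{4\sqrt{2m}}$$
except with probability $p/2$. If more than $Cn$ queries are needed, stop and return an arbitrary vector. This happens with probability at most $e^{-n}\le p/2$.

Otherwise fix $w_0\in\mathcal W$ and return $\hat w=A_\lambda^{-1/2}\hat\mu+\lambda A_\lambda^{-1}w_0$. Then
$$A_\lambda^{1/2}(\hat w-w^*)=\hat\mu-\mu+\lambda A_\lambda^{-1/2}(w_0-w^*).$$
Since $\|w_0-w^*\|\le1$, Cauchy–Schwarz gives, for all $x\in Y$,
$$|\langle\hat w-w^*,x\rangle|\le\sqrt{2m}\,\big(\|\hat\mu-\mu\|+\sqrt\lambda\big)\le\big(\tfrac14+\tfrac1{\sqrt2}\big)\kappa\rho^2\le\kappa\rho^2.\qquad□$$

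**Lemma A.3 (Domination).** *Let $U\subset\mathcal W$ be nonempty, compact and convex, and let $y\in\mathcal V$. If $\bar w$ minimizes $\operatorname{reg}_w(y)$ over $U$, then $\langle w,v^\star(\bar w)\rangle\ge\langle w,y\rangle$ for every $w\in U$.*

*Proof.* Put $w_t=\bar w+t(w-\bar w)$ and $v_t=v^\star(w_t)$. For $0<t\le1$,
$$\langle\bar w,v_t-y\rangle\le\operatorname{reg}_{\bar w}(y)\le\operatorname{reg}_{w_t}(y)=\langle w_t,v_t-y\rangle .$$
Thus $\langle w-\bar w,v_t-y\rangle\ge0$. Let $t\to0$ and add $\langle\bar w,v_0-y\rangle\ge0$. □

The next lemma is the main step. It is deterministic and holds whatever the fits return.

**Lemma A.4 (One phase).** *Suppose $M\le\Delta_i$ on $U\times U$ when phase $i$ starts. Then the phase makes at most $8\cdot4^J$ moves. If it ends with $U$ nonempty, then $M\le\Delta_i/2$ on the final $U\times U$.*

*Proof.* The cuts keep $U$ compact and convex. By Lemma A.3, a move raises the utility of every surviving weight by at least $\kappa\rho_J^2=4^{-J}\Delta_i/8$. Each such weight began the phase with regret at most $\Delta_i$. This bounds the number of moves.

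Now consider the final $v$ and $U$. We have $v=v^\star(w_0)$ for some $w_0$ that belonged to $U$ when the phase began. The last cut ensures
$$\|w-w'\|_{v,\rho_j}\le2\kappa\rho_j^2\qquad(w,w'\in U,\ 0\le j\le J). \tag{5}$$
Since no move exists, each $y\in\mathcal P$ has $\langle w',y-v\rangle<\kappa\rho_J^2$ for some $w'\in U$. With (5), this gives
$$\langle w,y-v\rangle\le3\kappa\rho_j^2\qquad(w\in U,\ y\in B(v,\rho_j),\ 0\le j\le J). \tag{6}$$

Fix $w\in U$. Put $w_t=w_0+t(w-w_0)$, $v_t=v^\star(w_t)$ and $\phi(t)=\langle w-w_0,v_t\rangle$. The path $v_t$ is Lipschitz and lies in $\mathcal P$. At almost every $t$ it is differentiable, and optimality of $v_t$ gives $\langle w_t,\dot v_t\rangle=0$. Using also (1), we obtain
$$\|\dot v_t\|^2\le L\phi'(t),\qquad\frac d{dt}\langle w,v_t\rangle=(1-t)\phi'(t),\qquad\int_0^1\phi'=M(w,w_0)\le\Delta_i .$$

We claim that the path has length less than $\rho_0$. Suppose not. For $0\le j\le J+1$, let $t_j$ be the first time its length reaches $\rho_j$. For $1\le j\le J$, Cauchy–Schwarz and (6) at $y=v_{t_j}$ give
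$$\frac{\rho_j^2}4=\Big(\int_{t_{j+1}}^{t_j}\|\dot v_t\|\,dt\Big)^2\le L\int_0^{t_j}(1-t)\phi'(t)\,dt\cdot\int_{t_{j+1}}^{t_j}\frac{dt}{1-t}\le3\chi\rho_j^2\,\ln\frac{1-t_{j+1}}{1-t_j}.$$
Each of these $J$ logarithms is therefore at least $1/(12\chi)$. Summing them gives $1-t_1\le e^{-J/(12\chi)}<1/(32\chi)$. But then
$$\frac{\Delta_i}{32\kappa}=\frac{\rho_0^2}4=\Big(\int_{t_1}^{t_0}\|\dot v_t\|\,dt\Big)^2\le(1-t_1)L\Delta_i<\frac{\Delta_i}{32\kappa},$$
a contradiction.

Thus $v^\star(U)\subset B(v,\rho_0)$. For $w,w'\in U$, (5) now gives
$$M(w,w')\le2\|w-w'\|_{v,\rho_0}\le4\kappa\rho_0^2=\Delta_i/2.\qquad□$$

**Completing the proof.** Assumption 4.2 gives $M\le\Delta_0$ initially. So Lemma A.4 applies to every phase that is reached, and each phase calls Fit at most $9\cdot4^J(J+1)$ times. Lemma A.2 applies because $\alpha\kappa\rho_j^2\le1/4$. The probability that some fit fails in phase $i$ is at most $\delta4^{i-I}$.

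If no fit fails, then $w^*$ survives and the regret is at most $\Delta_I\le\varepsilon/2$. This has probability at least $1-\delta$.

If the first failure occurs in phase $i$, then $w^*$ and the weight whose optimum is returned both belonged to $U$ when that phase began. The regret is then at most $\Delta_i$. Therefore
$$\mathbb E\operatorname{reg}_{w^*}(\hat v)\le\Delta_I+\sum_{i<I}\delta\,4^{i-I}\,2^{I-i}\Delta_I\le2\Delta_I\le\varepsilon .$$

Finally, $\Delta_I>\varepsilon/4$. So phase $i$ uses at most
$$2^{CJ}\,4^{i-I}\,\frac{m\,(m+\ln(1/\delta)+I-i)}{\alpha^2\varepsilon^2}$$
queries. Summing over $i$ and using $J\le C\chi\ln\chi$ proves the theorem. □

### A.3 Proof of Theorem 4.6

Let $k=d-m$, $Y=\mathcal P-\mathcal P$ and $E=\operatorname{span}Y$. Define the seminorm $\|z\|_*=\max_{x\in Y}\langle z,x\rangle$, which vanishes on $E^\perp$.

**From estimation error to regret.** For $w,w'\in\mathcal W$ and any decomposition $w-w'=z_1+z_2$, (1) gives $M\le\|z_1\|\sqrt{LM}+\|z_2\|_*$. Hence
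$$M(w,w')\le L\|z_1\|^2+2\|z_2\|_*. \tag{7}$$

For $k=1$ there is also a fully quadratic bound. At an optimum $v=v^\star(\bar w)$, the weight $\bar w$ is nonzero by uniqueness. It spans the normal line because $v$ is not a boundary point. Given $z$, write $z=P_vz+b\bar w$, and replace $z$ by $-z$ if necessary so that $b\le0$. Clearance provides $y\in\mathcal P$ with $\langle P_vz,y-v\rangle\ge r\|P_vz\|$. Optimality gives $b\langle\bar w,y-v\rangle\ge0$. Thus $r\|P_vz\|\le\|z\|_*$.

Consider the path of optima from $w'$ to $w$, with $\phi$ defined as in Lemma A.4. It satisfies $\phi'\le\|P_{v_t}(w-w')\|\sqrt{L\phi'}$, so $\phi'\le L\|P_{v_t}(w-w')\|^2$. Integrating gives
$$M(w,w')\le2L\|z_1\|^2+2L\|z_2\|_*^2/r^2\qquad(k=1). \tag{8}$$

Let $\psi(z)$ be the infimum, over all decompositions $z=z_1+z_2$, of the right side of (7) if $k\ge2$, and of (8) if $k=1$. This function is finite, convex and even, and $\psi(z+z')\le2\psi(z)+2\psi(z')$. Given an estimate $\hat w$, choose $\tilde w\in\mathcal W$ minimizing $\psi(\tilde w-\hat w)$ and output $v^\star(\tilde w)$. Its regret is at most
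$$M(\tilde w,w^*)\le\psi(\tilde w-w^*)\le4\psi(\hat w-w^*). \tag{9}$$

**The design.** Fix an optimum $v$ and an orthonormal tangent basis $\tau_1,\dots,\tau_m$ there. By clearance and separation, each $r\tau_i$ is a convex combination of points of $P_vY$. Average these $m$ combinations to obtain a design with matrix $A_0$. Jensen's inequality gives $P_vA_0P_v\succeq(r^2/m)P_v$. So $A_0$ has $m$ eigenvalues that are at least $r^2/m$.

From now on, matrices act on $E$. Put $\beta=kr^2/(2m^2)$. Among the matrices $A=\frac12(A_0+A(\nu))$ with $\nu$ a distribution on $Y$, choose one maximizing
$$\det A\big/\det(A+\beta I).$$
The maximum is positive, so $A\succ0$. Let $G=A^{-1}-(A+\beta I)^{-1}\succ0$, the gradient of the logarithm of this ratio. The top $m$ eigenvalues of $A$ are at least $r^2/(2m)$, and there are at most $k$ others. Hence
$$\operatorname{tr}(GA)=\sum_i\frac\beta{\lambda_i(A)+\beta}\le\frac{2\beta m^2}{r^2}+k=2k .$$
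First-order optimality gives $x^\top Gx\le\operatorname{tr}(GA(\nu))\le2\operatorname{tr}(GA)\le4k$ for all $x\in Y$.

**The estimator.** Draw $x_1,\dots,x_n$ from the mixed design with matrix $A$, measure them by Lemma A.1, and set $\hat w=\frac1n\sum_iA^{-1}x_iZ_i$. Its mean is the projection of $w^*$ onto $E$. The error $\xi=\hat w-\mathbb E\hat w$ has covariance at most $\sigma^2A^{-1}/n$.

Split $\xi=\xi_1+\xi_2$ with $\xi_1=A(A+\beta I)^{-1}\xi$ and $\xi_2=GA\xi$. Then
$$\mathbb E\|\xi_1\|^2\le\frac{\sigma^2}n\operatorname{tr}(A+\beta I)^{-1}\le\frac{\sigma^2}n\cdot\frac{2k}\beta=\frac{4m^2\sigma^2}{r^2n},$$
$$\mathbb E\|\xi_2\|_*^2\le\max_{x\in Y}x^\top Gx\cdot\mathbb E\,\xi^\top AGA\xi\le\frac{8k^2\sigma^2}n .$$
By (9), the expected regret is at most
$$\frac{CLm^2}{\alpha^2r^2n}+\mathbf 1\{k\ge2\}\,\frac{Ck}{\alpha\sqrt n}. \tag{10}$$

If the measurements need more than $Cn$ queries, stop and output any optimum. Since $\|w-w^*\|_*\le2/\alpha$ on $\mathcal W$, this costs at most $4/\alpha$ by (7). When $k=1$ it costs at most $8L/(\alpha r)^2$ by (8). The event has probability at most $e^{-n}$, so its contribution is absorbed in (10). Solving (10) for $n$, and using $k\le2(k-1)$ for $k\ge2$, proves the theorem. □

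### A.4 Proof of Proposition 4.7

For the upper bound, use the estimator of A.3 with any design that is nonsingular on $E$, and define $\psi$ by (7). Neither step needs clearance. Taking $z_1=\xi$ in (9) bounds the expected regret by $4L\sigma^2\operatorname{tr}(A^{-1})/n+e^{-n}/\alpha$.

For the lower bound, choose a segment $(w_t)_{t\in[0,1]}$ whose endpoints have different optima. The function $f(t)=h(w_t)$ is convex and not affine. Its second differences on the grid of step $1/n$ sum to
$$[f(1)-f(1-1/n)]-[f(1/n)-f(0)]\ge a/n$$
for some $a>0$ and all $n\ge2$. So the second difference at some grid point $t$ is at least $a/n^2$.

For every $v$, the regrets under $w_{t-1/n}$ and $w_{t+1/n}$ sum to at least this second difference. By (4), the two transcript laws have divergence at most $2T\alpha^2\operatorname{diam}(\mathcal V)^2/n^2$. Choose $n\asymp\sqrt T$ so that this is at most $1/2$. Their total variation is then at most $1/2$, and one of the two expected regrets is at least $a/(4n^2)=\Omega(1/T)$. □

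### A.5 Proof of Proposition 4.8

For large $m$, random choice gives $K\ge e^{cm}$ unit vectors $\theta_j\in\mathbb R^m$ with $|\langle\theta_i,\theta_j\rangle|\le1/10$ for $i\ne j$. Since $\|\theta_i+\theta_j\|<3/2$, the cones $C_j=\{x:\langle\theta_j,x\rangle>\frac34\|x\|\}$ are disjoint.

Let $\mathcal V$ be the image of the ball $\|x\|\le2$ under
$$\Phi(x)=(x,\,-x,\,G(x),\,F_1(x),\dots,F_K(x)).$$
In both parts, $F_j$ vanishes off $C_j$, and $G$ and the $F_j$ have universally bounded $C^2$ norms. The first two blocks prevent any point from dominating another, so $\mathcal P=\mathcal V$. Disjointness bounds $D\Phi$ and $D^2\Phi$, and hence the curvature, by universal constants.

The weights depend affinely on a probability vector $p\in\mathbb R^K$, which is also their last block. They have diameter at most $2$, so normalization changes only constants. The utilities $u_p$ are universally bounded, so a universal $\alpha_0$ satisfies Assumption 4.2.

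**A search bound.** Suppose the utility at each vertex $j$ of the simplex is within $2\beta$ of $G$ off $C_j$. Run an algorithm against the utility $G$. For some $j$, the probability that any queried or returned point lies in $C_j$ is at most $(2T+1)/K$. Until then, the answer probabilities under $G$ and under vertex $j$ differ by at most $2\alpha\beta$ per query. By coupling, under vertex $j$ the output lies off $C_j$ with probability at least
$$1-(2T+1)/K-2\alpha\beta T. \tag{11}$$

**Part (a).** For small $\mu>0$, put $\tau_1=e^{-1/(25\mu)}$ and $\beta=20\tau_1$. Choose a $C^2$ function $f$ on $(-\infty,3]$ that vanishes on $(-\infty,0]$ and satisfies
$$0\le f''\le\tfrac{21}{20},\qquad f'(\tau)=\tau\big(1+\mu\ln(1/\tau)\big)\quad(\tau\ge\tau_1).$$
This is possible because the required average of $f''$ on $[0,\tau_1]$ is $26/25<21/20$.

Let $\zeta_j(x)\in[0,1]$ be a fixed smooth function of $\langle\theta_j,x\rangle/\|x\|$, equal to $0$ below $3/4$ and $1$ above $4/5$. Set
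$$G(x)=-\tfrac12\|x\|^2,\qquad F_j(x)=\zeta_j(x)\,f\big(\langle\theta_j,x\rangle-\tfrac45\beta\big).$$
Each $F_j$ vanishes near the origin. For $l=0,1,2$, the $l$-th derivatives of its two factors are $O(\|x\|^{-l})$ and $O(\|x\|^{2-l})$, which gives the $C^2$ bound. With $a=\sum_jp_j\theta_j$, define
$$u^0=\beta\langle a,\cdot\rangle+G,\qquad u_p=u^0+\sum_jp_jF_j,\qquad\bar u_j=u^0+p_jf\big(\langle\theta_j,\cdot\rangle-\tfrac45\beta\big).$$

We first show that each $\bar u_j$ has a maximizer $x_j$ with
$$\bar u_j(x_j)-\bar u_j(x)\ge c\mu\|x-x_j\|^2. \tag{12}$$
Orthogonally to $\theta_j$, the function $\bar u_j$ is a quadratic with Hessian $-I$. In the coordinate $\tau=\langle\theta_j,x\rangle-\frac45\beta$, it equals, up to a constant,
$$\varphi(\tau)=b_j\tau-\tfrac12\tau^2+p_jf(\tau),\qquad b_j=\beta\big(\langle a,\theta_j\rangle-\tfrac45\big).$$

- If $\langle a,\theta_j\rangle\le9/10$, then $p_j\le10/11$ and $\varphi''\le-1/22$. The maximizer $\tau^*$ equals $b_j$ when $b_j\le0$, and lies in $[b_j,22b_j]$ otherwise.
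- If $\langle a,\theta_j\rangle>9/10$, then $p_j>8/9$ and $b_j>\tau_1$. For $\tau\le b_j$ we have $\varphi'(\tau)\ge b_j-\tau$. For $\tau\ge b_j$,
$$\varphi'(\tau)/\tau=b_j/\tau-1+p_j+p_j\mu\ln(1/\tau).$$
This decreases at rate at least $8\mu/9$ in $\ln\tau$. For small $\mu$, it vanishes at some $\tau^*\in[b_j,3/2]$. Integrating $|\varphi'(\tau)|\ge\frac89\mu\tau|\ln(\tau/\tau^*)|$, and using the first bound below $b_j$, gives $\varphi(\tau^*)-\varphi(\tau)\ge c\mu(\tau-\tau^*)^2$.

This proves (12) with $x_j=\beta a+(\tau^*-b_j)\theta_j$.

If $b_j>0$, then $a$ and $x_j$ lie in the convex cone where $\zeta_j=1$. So at most one index has $b_j>0$. Call it $j$, choosing $j$ arbitrarily if there is none. Then $u_p\le\max_i\bar u_i$ and $u_p(x_j)=\bar u_j(x_j)$. For $i\ne j$ we have $x_i=\beta a$ and
$$\bar u_i(x_i)=u^0(\beta a)\le\bar u_j(\beta a)\le u_p(x_j)-c\mu\|x_j-\beta a\|^2 .$$
Combining this with (12) gives $u_p(x_j)-u_p(x)\ge\frac c2\mu\|x-x_j\|^2$ for all $x$. Since $\Phi$ is universally Lipschitz, the margin is quadratic, and Assumption 4.3 holds with $L=C/\mu$.

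At vertex $j$, the utility of $(1+\frac45\beta)\theta_j$ is at least $\mu/4-C\beta$. Off $C_j$, the utility is at most $\beta^2/2$. An output off $C_j$ therefore has regret at least $\mu/5$. By (11), $T(\mu/20)\ge c\min\{K,1/\beta\}$, which proves (a).

**Part (b).** Take
$$G(x)=-\tfrac12\|x\|^3-\tfrac34\|x\|^4,\qquad F_j(x)=\big(4\langle\theta_j,x\rangle-3\|x\|\big)_+^3,\qquad u_p=G+\sum_jp_jF_j .$$
We have $F_j(x)\le\|x\|^3$, with equality only on the ray through $\theta_j$. The unique maximizer is therefore $\sum_j(p_j-\frac12)_+\theta_j$. At most one term is nonzero, so this map is $\sqrt2$-Lipschitz in $p$. At vertex $j$, the maximum is $1/64$ and the utility off $C_j$ is nonpositive. Applying (11) with $\beta=0$ proves (b). □

## Limitations

- **Constants and computation.** We bound queries only. Algorithm 1 optimizes over the known front, and its constant is far too large for practical use. Proposition 4.8 leaves a factor $\ln\chi$ in the exponent unresolved.
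- **Range of the lower bound.** The bounds match for $\varepsilon\le c/m$ and $\alpha^2\varepsilon(\varepsilon+r^2)\le c$. We do not determine the rate for nearly noiseless comparisons.
- **Form of the hard instances.** The weights in $\mathcal W_1$ are nonnegative. Those in $\mathcal W_2$ may have negative entries, as the model of [5] allows, although their optima lie on the front. Proposition 4.8 uses nonconvex value sets with exponentially many objectives.
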